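\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Nor}{\mathcal{N}}

\title{The Price of a Shared Embedding in Certified Few-Shot Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Smoothed embeddings certify predictions on unseen classes with a single encoder, and their Lipschitz constant depends neither on the dimension nor on the number of classes. We ask whether one encoder can certify as much as a model smoothed separately for each task, and show that it cannot. With $N$ possible classes and $n$ evaluations of the encoder, sharing costs a factor $\Theta(\sqrt{\log N/\log n})$ in certified $\ell_2$ radius in the worst case, even if each task has only two classes. In dimension $D$, with polynomially many evaluations, the factor reaches $\sqrt{D/\log D}$. The lower bound holds for the best possible encoder, for arbitrary input-dependent noise, and for every black-box certificate based on independent samples: beyond the stated radius, certified accuracy is at chance level. A one-shot prototype classifier on a Gaussian-smoothed embedding attains the bound. We also characterize, for every dataset, the best radius that the Lipschitz certificate can give.
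\end{abstract}

\section{Introduction}

The usual way to classify new classes from a few examples is to freeze an encoder and fit a small head on top of it, such as a set of class prototypes \cite{snell}. For ordinary accuracy, this works so well that a good embedding has been suggested to be all one needs \cite{tian}.

Pautov et al.\ \cite{pautov} brought this approach to certified robustness. Given an encoder $f:\R^D\to\R^d$ with outputs of unit norm, they proved that
\begin{equation}\label{eq:g}
g(x)=\E_{\varepsilon\sim\Nor(0,\sigma^2I)}f(x+\varepsilon)
\end{equation}
is Lipschitz with constant $L=\sqrt{2/(\pi\sigma^2)}$. A single $g$ therefore yields certificates for all future tasks. Related certificates are now available for retrieval, speaker recognition and foundation models \cite{wu,korzh,nirala,xia}.

These results bound the radius in terms of a margin that the encoder has to supply. They leave open whether any encoder can supply it on all tasks at once. The natural benchmark is ordinary randomized smoothing \cite{lecuyer,cohen} with a base classifier built for the task at hand. One might hope to match it with better training, wider embeddings, other noise or tighter certificates. We prove that in general none of these suffices, and we find the order of the loss.

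\textbf{The contributions of this paper are the following:}
\begin{itemize}
\item We construct $N$ classes on which task-specific smoothing certifies a constant radius, while no shared encoder beats chance at radius $C\sqrt{\log n/\log N}$ (Theorem~\ref{th:lower}). To our knowledge, this is the first separation between shared and task-specific certification.
\item We give a smoothed embedding that never loses more than this factor (Theorem~\ref{th:upper}).
\item For every dataset, we show that the best Lipschitz certificate equals, up to a constant, the noise level at which all $N$ classes can be recognized simultaneously (Theorem~\ref{th:lip}).
\item For embeddings of the form \eqref{eq:g} in any dimension, we obtain the same loss on an explicit dataset whose tasks are certifiable in polynomial time (Theorem~\ref{th:explicit}).
\end{itemize}

\section{Problem statement}

\subsection{Notation}
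A \emph{dataset} consists of $N\ge2$ disjoint nonempty finite classes $X_1,\dots,X_N\subset\R^D$. Here $N$ counts all classes that the model may be asked about. An \emph{episode} is a set of $K\ge 2$ classes, labeled $1,\dots,K$ in increasing order. We think of $K$ as a small constant. The standard normal distribution function is $\Phi$, logarithms are natural, balls are open, and all maps are Borel.

\subsection{Few-shot certification with a shared encoder}
A scheme has three parts.
\begin{itemize}
\item An \emph{encoder} $f:\R^D\to\{0,1\}^b$ is common to all episodes. Its complexity is unrestricted. A $d$-dimensional embedding in single precision has $b=32d$.
\item A \emph{sampler} is also common to all episodes. At an input $x$, it draws independent queries $y_1,\dots,y_n\in\R^D$. Their laws may differ and may depend on $x$ arbitrarily.
\item Each episode has its own \emph{head}. This is a possibly randomized rule that sees $x$, the queries $y_m$ and the answers $f(y_m)$, and then outputs a label or abstains.
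\end{itemize}
An output label is a claim of robustness. As always in randomized smoothing, the claim must be valid whatever function is inside the black box.

\begin{definition}\label{def:sound}
Fix a sampler and a level $\alpha\in(0,1/4]$. A head is \emph{sound at radius $r$} if for every encoder $f$ there is a classifier $G_f:\R^D\to\{1,\dots,K\}$ with the following property. At every $x$, the probability of outputting a label $j$ such that $G_f$ is not identically $j$ on the ball of radius $r$ around $x$ is at most $\alpha$.
\end{definition}

The \emph{certified accuracy} $CA$ is the probability of outputting the correct label when the episode, a class in it, and a point of that class are chosen uniformly. A constant head is sound at every radius and has $CA=1/K$.

The heads and the sampler need a size limit, since otherwise they could store the dataset and ignore the encoder. We take them from a \emph{library} of at most $2^B$ samplers and $2^B$ heads, fixed before the dataset. An example is the set of all programs of fewer than $B$ bits, counting stored prototypes, support images and noise levels. The choice from the library may use full knowledge of the dataset, so every method of learning a head from any number of shots is allowed.

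\section{Randomized smoothing}

\subsection{Background}
If a base classifier returns a label with probability $p>1/2$ under noise $\Nor(0,\sigma^2I)$, its majority vote is constant within radius $\sigma\Phi^{-1}(p)$ \cite{cohen}. We call smoothing \emph{task-specific} when the base classifier may depend on the episode.

In \cite{pautov}, the classifier $G_f$ returns the prototype nearest to $g(x)$. The certified radius is $\gamma/L$, where $\gamma$ is the Euclidean distance from $g(x)$ to the boundary of that prototype's Voronoi cell. We call this the \emph{Lipschitz certificate}.

Definition~\ref{def:sound} does not prescribe $G_f$. It also accommodates majority voting over a head on a frozen encoder \cite{nirala}, a denoiser inside the encoder \cite{denoised}, an additional clean query \cite{xia}, gradient estimates \cite{higher}, several noise distributions \cite{dsrs}, and early stopping within a budget of $n$ queries.

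\subsection{Limits of a shared encoder}

\paragraph{A lower bound for all certificates.} Our main result follows. All proofs are in the Appendix.

\begin{theorem}[Price of a shared encoder]\label{th:lower}
For every $K\ge2$ and $\eta\in(0,1)$ there is a constant $C$ with the following property. Let $N\ge C$ be a multiple of $K$, let $n\ge2$ and $b,B\ge1$, and suppose that
\[
nb\le N^{1/10},\qquad D\ge C\log(NB).
\]
For every level $\alpha$ and every library, there is a dataset of $N$ classes in $[-1,1]^D$ such that:
\begin{enumerate}
\item[(a)] Distinct points are at distance at least $1$. Every episode has a base classifier that is correct with probability at least $0.9$ at each of its points, under Gaussian noise of level $\sigma_K=(8\log(20K))^{-1/2}$.
\item[(b)] For every encoder, and every sampler and heads from the library that are sound at radius $C\sqrt{\log n/\log N}$,
\[
CA\le \frac1K+\alpha+\eta .
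\]
\end{enumerate}
\end{theorem}

Since $\Phi(1)<0.85$, part (a) lets task-specific smoothing certify radius $\sigma_K$ at each point, with probability $1-\eta$, from $O(\log(1/(\alpha\eta)))$ samples. One support image per class identifies the episode, so a one-shot model that reads the support set together with the noisy query achieves this. A robust shared encoder also exists: the map from an input to its nearest class is constant within distance $1/2$ of each data point. The obstacle is thus specific to \emph{certifying} a \emph{shared} encoder.

\begin{remark}[A curse of dimensionality in $\ell_2$]
Take $N=B=e^{\Theta(D)}$. Even with embeddings and heads of size $e^{cD}$, for a small constant $c$, polynomially many evaluations certify only radius $O(\sqrt{\log D/D})$. Guaranteeing a constant fraction of the task-specific radius takes $e^{\Omega(D)}$ evaluations.
\end{remark}

\begin{remark}[How much adaptation is needed]\label{rem:prompt}
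Suppose that the head may pass a prompt of $p$ bits to the encoder with each query, chosen adaptively. Listing the answers to all prompts gives an ordinary encoder with $2^pb$ output bits, so Theorem~\ref{th:lower} applies while $2^pnb\le N^{1/10}$. A prompt of $K\lceil\log_2N\rceil$ bits names the episode and removes the loss. For $nb=N^{o(1)}$ and fixed $K$, the necessary and sufficient prompt length is therefore $\Theta(\log N)$.
\end{remark}

\paragraph{Idea of the proof.} Each class has one Gaussian random point in each of many distant contexts. Call a query \emph{revealing} for $x$ if it is over $\sqrt N$ times more likely at $x$ than at a random point of the same context. Answers to revealing queries can give the label away, but they cannot justify a certificate. By hypercontractivity, suitable nearby inputs have almost disjoint revealing queries, so one dishonest encoder could make contradictory claims at both. The label must therefore be determined by the remaining queries. Those can be simulated, for all $N$ classes together, from one batch whose answers take $o(N)$ bits. This is too little to carry information about most of $N$ independent points.

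\paragraph{The Lipschitz certificate on an arbitrary dataset.} For the certificate of \cite{pautov}, we can go beyond the worst case. Let $r_{\rm Lip}$ be the supremum of the radii $r$ for which some $d$, $\sigma$, unit-norm $f$ and distinct prototypes $c_1,\dots,c_N$ classify every point of every episode correctly with $\gamma/L\ge r$. Let $\tau_{\rm all}$ be the supremum of the Gaussian noise levels at which some $N$-way classifier is correct with probability at least $0.9$ at every point.

\begin{theorem}[Best Lipschitz certificate]\label{th:lip}
For every dataset, $\tau_{\rm all}/3\le r_{\rm Lip}\le5\tau_{\rm all}$.
\end{theorem}

Hence this certificate gains at most a constant factor from the fact that an episode contains only $K$ of the $N$ classes.

\section{Certification protocol}

We now match Theorem~\ref{th:lower} with a smoothed embedding of the form \eqref{eq:g}. Say that a dataset is \emph{pairwise certifiable at radius $r$ with budget $n$} if each pair of classes has a noise level $\sigma\ge r/\sqrt{2\log n}$ and a base classifier that is correct with probability at least $\Phi(r/\sigma)$ at each point of the pair. This holds whenever the $n$-sample procedure of \cite{cohen} certifies the correct label at radius $r$, with probability greater than $\alpha$, at each point of each pair. Indeed, its confidence bound never exceeds $\alpha^{1/n}\le1-1/n$, and $\Phi^{-1}(1-1/n)\le\sqrt{2\log n}$.

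The protocol takes the embedding of one support image per class as its prototype. It evaluates $f$ on $n$ Gaussian perturbations of $x$ at the noise level
\begin{equation}\label{eq:tau}
\tau=\frac{r}{4\sqrt{\log n+\min\{\log N,D\}}}.
\end{equation}
It outputs a label if all $n$ answers equal the corresponding prototype, and abstains otherwise.

\begin{theorem}[Matching guarantee]\label{th:upper}
For every $\alpha$ there is $n_0$ such that the following holds for $n\ge n_0$. Let a dataset be pairwise certifiable at radius $r$ with budget $n$. Then there is an encoder $f:\R^D\to\{\pm d^{-1/2}\}^d$, with $d=\lceil8\log N\rceil$, for which the protocol outputs the correct label with probability at least $1-1/n$ at every point of every episode. Its heads are sound, for the nearest-prototype classifier on the smoothed embedding, at radius
\[
\frac r8\sqrt{\frac{\log n}{\log n+\min\{\log N,D\}}}.
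\]
\end{theorem}

This scheme has $b=d$, and a head stores $Kd$ bits. The dataset of Theorem~\ref{th:lower} satisfies the hypothesis with $r=\sigma_K$. So in the range of Theorem~\ref{th:lower}, for $n\ge n_0$, $b\ge d$ and libraries that include this protocol, the worst-case price of sharing is $\Theta(\sqrt{\log N/\log n})$.

\section{An explicit dataset}

The classes in Theorem~\ref{th:lower} have long descriptions. This is unavoidable there, because a head could run a short task-specific classifier itself. For embeddings of the form \eqref{eq:g}, the loss occurs on simple data too.

Let $N\ge K$ be a power of two, and index the classes by the field $\mathbb F_N$. Take a code $E:\mathbb F_N\to\{\pm1\}^k$ with $k=\Theta(\log N)$ that can be encoded, and decoded from a constant fraction of errors, in polynomial time \cite{justesen}. Set $D=3k$ and
\begin{equation}\label{eq:explicit}
X_i=\Big\{\big(E(s_1i+s_2)/\sqrt k,\;E(s_1),\;E(s_2)\big):\ s_1,s_2\in\mathbb F_N,\ s_1\ne0\Big\}.
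\end{equation}

\begin{theorem}[Explicit separation]\label{th:explicit}
The dataset \eqref{eq:explicit} has the following properties.
\begin{enumerate}
\item[(a)] A polynomial-time base classifier that reads one support image per class is correct with probability at least $0.9$ at every point of every episode, at a Gaussian noise level depending only on $K$.
\item[(b)] Take any unit-norm encoder of any dimension, any $\sigma$, and any distinct prototypes for each episode. Suppose that the heads use $n<\sqrt N/5$ independent queries from $\Nor(x,\sigma^2I)$ and are sound at radius $r$, over unit-norm encoders, for the nearest-prototype classifier on \eqref{eq:g}. If they output the correct label with probability at least $1/2$ at every point of every episode, then
\[
r^2\le\frac{2\log(5n)}{\log\big(N/(25n^2)\big)}.
\]
\end{enumerate}
\end{theorem}

Part (b) places no limit on numerical precision or on the size of the heads.

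\section{Limitations}

Theorems~\ref{th:lower} and~\ref{th:explicit} concern constructed datasets, and the constant in Theorem~\ref{th:lower} is large. They do not predict the loss on a particular benchmark. The encoder of Theorem~\ref{th:upper} is built from the dataset, and we do not show how to learn it. The lower bound needs queries that are independent given the input and do not depend on the episode. It does not cover correlated queries, query locations chosen from earlier answers, or certificates that inspect the weights of the network.

\section{Related work}

Certificates for smoothed embeddings were given in \cite{pautov,wu} and developed in \cite{korzh,xia}. These works certify a given encoder, whereas we optimize over all encoders and certificates. The known curse of dimensionality for smoothing concerns $\ell_p$ with $p>2$ and relates the radius to the magnitude of the noise \cite{blum,kumar,yang}. Limits of input-dependent Gaussian noise appear in \cite{sukenik}, and the query complexity of black-box certification is studied in \cite{ashtiani}. None of these results distinguishes a shared model from a task-specific one. Outside certification, frozen representations are known to be statistically weaker than fine-tuning \cite{chua}, and embeddings of small dimension cannot express all retrieval tasks \cite{weller}. On our datasets, an embedding of dimension $O(\log N)$ solves every task robustly from one shot.

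Several ideas in our proofs come from complexity theory. Hypercontractivity and the sampling of a small batch of memory cells are used in lower bounds for near neighbor search \cite{mnp,ptw}. Separating heavy from light queries, and trying all answers to the heavy ones, resembles the treatment of relaxed locally decodable codes in \cite{gur}. Lemma~\ref{lem:batch} uses a subsampling argument of the kind used for free games \cite{aim}. The orthogonality argument in Theorem~\ref{th:explicit} is standard for statistical queries \cite{sq}.

\section{Conclusion and future work}

Certifying all few-shot tasks by smoothing one encoder costs a factor $\Theta(\sqrt{\log N/\log n})$ in the worst case. Gaussian averaging with prototypes already attains this order, and conditioning the encoder on the support set removes the loss. This gives a reason to develop certificates for methods that adapt the encoder, such as MAML \cite{finn}, a direction raised in \cite{pautov}. It remains to understand correlated queries and to measure the gap on real open-vocabulary data.

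\appendix
\section{Proofs}

\subsection{Standard facts}
Let $\mu=\Nor(0,I_k)$. We use the following results.
\begin{enumerate}
\item[(F1)] \emph{Hypercontractivity} \cite{nelson}. If $z,z'\sim\mu$ are jointly Gaussian with cross-covariance $(1-t)I$, where $0<t<1$, then $\E\,\phi(z)\psi(z')\le\|\phi\|_{L^{2-t}(\mu)}\|\psi\|_{L^{2-t}(\mu)}$.
\item[(F2)] \emph{Transport} \cite{talagrand,brenier}. If $\mu(A)\ge\theta>0$, there is a map $\Theta$ that sends $\mu$ to $\mu(\cdot\mid A)$ and satisfies $\E\|\Theta(z)-z\|^2\le2\log(1/\theta)$.
\item[(F3)] \emph{Hoeffding's bounds} \cite{hoeffding}. An average of $m$ independent $[0,1]$-valued variables exceeds its mean by $u$ with probability at most $e^{-2mu^2}$. The expected maximum of $J$ such centered averages is at most $\sqrt{\log J/(2m)}$.
\item[(F4)] \emph{Packing.} The cube $\{\pm1\}^m$ contains at least $e^{m/8}$ points at pairwise Euclidean distance at least $\sqrt m$. This follows by greedy selection, since by (F3) a Hamming ball of radius $m/4$ covers at most a fraction $e^{-m/8}$ of the cube.
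\item[(F5)] \emph{Removing randomization} \cite{dww}. Given finitely many atomless input laws, every randomized rule with finitely many outputs can be replaced by a deterministic rule with the same output distribution under each law.
\item[(F6)] \emph{Splitting.} If $\tau^2\le\sigma^2/m$, one sample from $\Nor(x,\tau^2I)$ can be turned into $m$ independent samples from $\Nor(x,\sigma^2I)$ without knowing $x$. Add noise to obtain $y\sim\Nor(x,\sigma^2I/m)$, draw independent $\xi_1,\dots,\xi_m\sim\Nor(0,\sigma^2I)$ with average $\bar\xi$, and return the points $y+\xi_i-\bar\xi$.
\item[(F7)] \emph{Gaussian shifts} \cite{cohen}. If $\varepsilon\sim\Nor(0,\sigma^2I)$ and $\Pb(x+\varepsilon\in S)\ge p$, then $\Pb(x+\delta+\varepsilon\in S)\ge\Phi(\Phi^{-1}(p)-\|\delta\|/\sigma)$.
\end{enumerate}

\subsection{Proof of Theorem~\ref{th:lower}}

Put
\[
\theta=\frac\eta8,\qquad k=\lfloor D/2\rfloor,\qquad \Gamma=\sqrt N,\qquad
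t=\frac{4\log(8n/\theta^2)}{\log(\theta\Gamma)},\qquad
r_0=\sqrt{2t}+\sqrt{\frac{8\log(1/\theta)}{k}}.
\]
Recall that $2\le n\le N^{1/10}$, $N\ge C$ and $D\ge C\log N$. For large $C$ we therefore have $0<t<1$ and $r_0<C\sqrt{\log n/\log N}$. In this proof, ``sound'' means sound at the latter radius.

For the next three lemmas, fix a sampler and a \emph{context} $a\in\R^{D-k}$. For $v\in\R^k$, write $x(v)=(v/\sqrt k,a)$. Let $Q_v^m$ be the law of the $m$th query at $x(v)$, and set
\[
Q_v=\frac1n\sum_{m=1}^nQ_v^m,\qquad \bar Q=\int Q_v\,\mu(dv).
\]
The Lebesgue decomposition for kernels \cite{kallenberg} gives a jointly Borel function $\ell_v(y)\in[0,\infty]$ such that $\bar Q(\ell_v=\infty)=0$ and $Q_v$ has density $\ell_v$ with respect to $\bar Q$ on $\{\ell_v<\infty\}$. For every set $S$ we have $\int_S\ell_v\,d\bar Q\le Q_v(S)$. Integrating over $v$ gives
\begin{equation}\label{eq:mean}
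\int\ell_v(y)\,\mu(dv)\le1\quad\text{for $\bar Q$-almost every }y.
\end{equation}
The set of \emph{revealing queries} for $v$ is $I_v=\{y:\ell_v(y)>\Gamma\}$.

\begin{lemma}[Nearby inputs with separate revealing queries]\label{lem:pair}
Let $\mu(A),\mu(A')\ge\theta$. There are $v\in A$ and $v'\in A'$ with $\|x(v)-x(v')\|\le2r_0$, and a partition of $I_v\cup I_{v'}$ into sets $J\subset I_v$ and $J'\subset I_{v'}$, such that $Q_v(J')\le\theta/n$ and $Q_{v'}(J)\le\theta/n$.
\end{lemma}

\begin{proof}
Take $z,z'$ as in (F1), and maps $\Theta,\Theta'$ for $A,A'$ as in (F2). Put $v=\Theta(z)$ and $v'=\Theta'(z')$. Since $\E\|z-z'\|^2=2tk$, the triangle inequality in $L^2$ gives $\E\|x(v)-x(v')\|^2\le r_0^2$.

Fix $y$ satisfying \eqref{eq:mean}, and define
\[
\phi(z)=\sqrt{\ell_{\Theta(z)}(y)}\;\mathbf 1\{\ell_{\Theta(z)}(y)>\Gamma\},\qquad
\psi(z')=\sqrt{\ell_{\Theta'(z')}(y)}.
\]
The laws of $v$ and $v'$ are at most $\mu/\theta$. Hence $\|\phi\|_2,\|\psi\|_2\le\theta^{-1/2}$, and Markov's inequality gives $\mu(\phi\ne0)\le1/(\theta\Gamma)$. As $\frac1{2-t}-\frac12\ge\frac t4$, H\"older's inequality and (F1) give
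\[
\E\,\phi(z)\psi(z')\le\theta^{-1}(\theta\Gamma)^{-t/4}=\frac{\theta}{8n}.
\]
The same bound holds with the roles of $v$ and $v'$ exchanged. Integrating over $y$ and bounding a minimum by a geometric mean, we find that
\[
\omega=\int_{I_v\cup I_{v'}}\min\{\ell_v,\ell_{v'}\}\,d\bar Q
\quad\text{satisfies}\quad \E\,\omega\le\frac{\theta}{4n}.
\]
By Markov's inequality, with probability at least $1/2$ both $\omega\le\theta/n$ and $\|x(v)-x(v')\|\le2r_0$.

For each fixed $v$ we have $\int Q_u(\ell_v=\infty)\,\mu(du)=\bar Q(\ell_v=\infty)=0$. Since $t>0$, the law of $(v,v')$ is absolutely continuous with respect to $\mu\otimes\mu$. Thus $Q_{v'}(\ell_v=\infty)=0$ almost surely. Fix $v\in A$ and $v'\in A'$ with all three properties, and set
\[
J=I_v\cap\{\ell_v\ge\ell_{v'}\},\qquad J'=I_{v'}\cap\{\ell_{v'}>\ell_v\}.
\]
These sets partition $I_v\cup I_{v'}$. On $J'$ the function $\ell_v$ is finite, so $Q_v(J')=\int_{J'}\ell_v\,d\bar Q\le\omega$. The set $J\cap\{\ell_{v'}=\infty\}$ lies in $\{\ell_v=\infty\}$ and is therefore $Q_{v'}$-null. So $Q_{v'}(J)=\int_J\ell_{v'}\,d\bar Q\le\omega$.
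\end{proof}

For a head, an encoder $f$ and a label $j$, let $V_j^f(v)$ be the supremum of the probability of outputting $j$ at $x(v)$, over all encoders that agree with $f$ outside $I_v$. In particular, $V_j^f(v)$ bounds this probability for $f$ itself.

The replacement on $I_v$ may be restricted to the countable family of step functions built from finitely many dyadic cubes, because these approximate every encoder in probability under any given law. Hence $V_j^f$ is Borel. The same remark applies to the suprema below.

\begin{lemma}[Revealing answers cannot select the label]\label{lem:one}
For every sound head and every encoder $f$,
\[
\sum_{j=1}^K\int V_j^f\,d\mu\le1+K(\alpha+2\theta).
\]
\end{lemma}

\begin{proof}
Let $A_j=\{v:V_j^f(v)>\alpha+\theta\}$. Suppose that $\mu(A_j),\mu(A_{j'})\ge\theta$ for some $j\ne j'$, and take $v,v',J,J'$ from Lemma~\ref{lem:pair}. There is an encoder $f_1$, equal to $f$ outside $I_v$, under which the head outputs $j$ at $x(v)$ with probability greater than $\alpha+\theta$. There is a corresponding encoder $f_2$ for $j'$ and $v'$.

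Let $\tilde f$ equal $f_1$ on $J$, $f_2$ on $J'$, and $f$ elsewhere. It differs from $f_1$ only on $J'$. At $x(v)$, some query falls in $J'$ with probability at most $nQ_v(J')\le\theta$. So under $\tilde f$ the head outputs $j$ at $x(v)$ with probability greater than $\alpha$. Likewise, it outputs $j'$ at $x(v')$ with probability greater than $\alpha$.

By soundness, $G_{\tilde f}$ equals $j$ on a ball around $x(v)$ and $j'$ on a ball around $x(v')$, both of radius greater than $r_0$. These balls intersect, which is a contradiction. Hence $\mu(A_j)<\theta$, and so $\int V_j^f\,d\mu\le\alpha+2\theta$, for all labels except at most one.
\end{proof}

\begin{lemma}[One batch serves all inputs]\label{lem:batch}
There is a random batch $\Xi$, consisting of a list of points of $\R^D$ and auxiliary random numbers, whose law does not depend on the head, the encoder or $v$, with the following properties. The answers $f(\Xi)$ of an encoder on the list take $W\le4\theta^{-3}N^{9/10}$ bits. For each head and label $j$ there is a Borel function $\varphi_j(v;\Xi,w)\in[0,1]$, defined for $w\in\{0,1\}^W$, such that for all $f$ and $v$,
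\[
\big|\E_\Xi\,\varphi_j(v;\Xi,f(\Xi))-V_j^f(v)\big|\le2\theta.
\]
\end{lemma}

\begin{proof}
Put $T=\lceil nb/\theta^2\rceil$ and $R=\lceil n^2\Gamma/\theta\rceil$.

\emph{Step 1: estimating $V_j^f(v)$ from $T$ records.} A \emph{record} has $n$ slots, each of which is blank or holds a query and an answer. To draw an \emph{ideal} record $u$, draw $y_m\sim Q_v^m$ independently. Leave slot $m$ blank if $y_m\in I_v$, and write $(y_m,f(y_m))$ in it otherwise.

Independently, let $y'=(y'_1,\dots,y'_n)$ have independent entries with laws $Q_v^m(\cdot\mid I_v)$, taking $y'_m=0$ if $Q^m_v(I_v)=0$. For $\zeta\in(\{0,1\}^b)^n$, let $h(u,y',\zeta)$ be the probability that the head outputs $j$ at $x(v)$ when each blank slot $m$ of $u$ is filled with $(y'_m,\zeta_m)$. Because the queries are independent,
\[
V_j^f(v)=\sup_{f'}\E_{y'}\E_u\,h(u,y',f'(y')),
\]
where $f'$ ranges over encoders and is applied entrywise. For records $u^1,\dots,u^T$, define
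\[
\hat V=\sup_{f'}\E_{y'}\frac1T\sum_{\nu=1}^Th(u^\nu,y',f'(y')).
\]
Suppose that the records are independent and ideal. Exchanging the supremum and the expectation gives $\E\hat V\ge V_j^f(v)$. In the other direction,
\[
\hat V-V_j^f(v)\le\E_{y'}\max_{\zeta}\Big[\frac1T\sum_{\nu=1}^Th(u^\nu,y',\zeta)-\E_uh(u,y',\zeta)\Big].
\]
There are $2^{nb}$ values of $\zeta$. Applying (F3) for each fixed $y'$ gives $\E\hat V\le V_j^f(v)+\theta$.

\emph{Step 2: drawing the records from a common batch.} For each of the $nT$ slots, put into $\Xi$ a list of $R$ points drawn from $\bar Q$ and $R+1$ uniform random numbers, all independent. Then
\[
W=bnTR\le4b^2n^4\Gamma/\theta^3\le4\theta^{-3}N^{9/10}.
\]
Since $Q_v^m\le nQ_v$, the restriction of $Q_v^m$ to the complement of $I_v$ has a jointly Borel density $\ell_v^m\le n\Gamma$ with respect to $\bar Q$. Let $q$ be its total mass. Fill slot $m$ of a record as follows. With probability $1-q$, leave it blank. Otherwise scan its list, accept each point $y$ with probability $\ell_v^m(y)/(n\Gamma)$, and write the first accepted point together with its answer, read from $w$. If no point is accepted, leave the slot blank and call this a failure. Let $\varphi_j(v;\Xi,w)$ be the value of $\hat V$ on the resulting records.

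A slot fails with probability $q(1-q/(n\Gamma))^R\le n\Gamma/R$, so a record contains a failure with probability at most $n^2\Gamma/R\le\theta$. Take $w=f(\Xi)$. Refilling each failed slot with a fresh query from $Q_v^m(\cdot\mid I_v^c)$ and its true answer produces independent ideal records. Changing one record changes $\hat V$ by at most $1/T$, so refilling changes its expectation by at most $\theta$. Step 1 completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:lower}]
\emph{The dataset.} Let $k'=D-k$ and $M=\lceil2\theta^{-2}(N(B+\log N)+2)\rceil$. For large $C$, the assumption $D\ge C\log(NB)$ gives
\[
M\le e^{k'/8},\qquad MN^2e^{-k/16}+2MNke^{-k/2}\le\tfrac12.
\]
By (F4), choose contexts $a_1,\dots,a_M\in\{\pm1\}^{k'}$ at pairwise distance at least $\sqrt{k'}$. Draw independent $v_{s,i}\sim\mu$ and set
\[
X_i=\big\{(v_{s,i}/\sqrt k,\ a_s):\ s=1,\dots,M\big\}.
\]
We use the tail bounds $\Pb(\chi_k^2\le k/2)\le e^{-k/16}$ and $\Phi(-u)\le e^{-u^2/2}$. They show that, with probability at least $1/2$, all points lie in $[-1,1]^D$ and any two points in the same context are at distance at least $1$.

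\emph{Part (a).} On this event, classify by the nearest point of the episode. Under noise $\sigma_K$ at $x$, another point $x'$ is at least as close as $x$ with probability $\Phi(-\|x-x'\|/(2\sigma_K))\le(20K)^{-\|x-x'\|^2}$. The error is therefore at most $K/(20K)+KM(20K)^{-k'}\le0.1$.

\emph{Part (b).} A \emph{configuration} consists of a sampler from the library, a partition of the classes into $N/K$ episodes, and a sound head from the library for each of these episodes. The set of configurations does not depend on the points $v_{s,i}$, and its size is at most $(2^BN)^N$.

Fix a configuration and a context $a_s$. For a class $i$, let $V_i^f$ and $\varphi_i$ refer to the head of its episode and its label there. Define
\[
U_s=\E_\Xi\max_{w\in\{0,1\}^W}\frac1N\sum_{i=1}^N\Big[\varphi_i(v_{s,i};\Xi,w)-\int\varphi_i(v;\Xi,w)\,\mu(dv)\Big].
\]
This is a function of $v_{s,1},\dots,v_{s,N}$ with values in $[-1,1]$, and it involves no encoder. Applying (F3) for each fixed $\Xi$ gives $\E U_s\le\sqrt{W/(2N)}\le\theta$ for large $C$.

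For every realization of the points and \emph{every} encoder $f$, two applications of Lemma~\ref{lem:batch}, followed by Lemma~\ref{lem:one} for each episode, give
\begin{equation}\label{eq:context}
\frac1N\sum_{i=1}^NV_i^f(v_{s,i})
\le U_s+\frac1N\sum_{i=1}^N\int V_i^f\,d\mu+4\theta
\le U_s+\frac1K+\alpha+6\theta.
\end{equation}
The left side bounds the certified accuracy of $f$ in context $s$, averaged over the episodes of the partition.

The variables $U_1,\dots,U_M$ are independent. By (F3), their average exceeds $2\theta$ with probability at most $e^{-M\theta^2/2}$. By the choice of $M$, the probability that this happens for some configuration is at most $e^{-2}<1/2$. Fix a dataset in $[-1,1]^D$ that satisfies (a) and for which it happens for none.

Averaging \eqref{eq:context} over $s$ shows that every encoder has certified accuracy at most $1/K+\alpha+8\theta$ in every configuration. Finally, $CA$ is the average of this accuracy over a uniformly random partition into episodes. Since $8\theta=\eta$, part (b) follows.
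\end{proof}

\subsection{Proof of Theorem~\ref{th:lip}}

By (F4), for $d=\lceil8\log N\rceil$ there are unit vectors $u_1,\dots,u_N\in\{\pm d^{-1/2}\}^d$ at pairwise distance at least $1$. We use them here and in the next proof.

Suppose that an $N$-way classifier $\kappa$ is correct with probability at least $0.9$ at every point at noise level $\tau$. Take $f(y)=u_{\kappa(y)}$, $\sigma=\tau$ and $c_i=u_i$. For $x\in X_i$ we have $\|g(x)-u_i\|\le0.2$, so $\gamma\ge0.3$ and $\gamma/L\ge0.3\sqrt{\pi/2}\,\tau\ge\tau/3$.

Conversely, suppose that the Lipschitz certificate gives radius $r>0$ throughout, and put $\gamma_0=rL$. Every pair of classes occurs in an episode. So for $x\in X_i$, the ball of radius $\gamma_0$ around $g(x)$ lies in the interior of the Voronoi cell of $c_i$ among all $N$ prototypes. Such balls are disjoint for different classes and $\|g\|\le1$, so $\gamma_0\le1$.

Let $m=\lceil10/\gamma_0^2\rceil\le11/\gamma_0^2$. By (F6), one sample at noise level $\sigma/\sqrt m$ yields $m$ independent samples at level $\sigma$. The average $\hat g$ of their embeddings satisfies $\E\|\hat g-g(x)\|^2\le1/m$. By Markov's inequality, the prototype nearest to $\hat g$ is correct with probability at least $0.9$. By (F5), this classifier can be made deterministic. Hence
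\[
\tau_{\rm all}\ge\frac{\sigma\gamma_0}{\sqrt{11}}=r\sqrt{\frac{2}{11\pi}}\ge\frac r5.\tag*{$\square$}
\]

\subsection{Proof of Theorem~\ref{th:upper}}

\emph{An $N$-way classifier.} We first construct a classifier $\kappa$ with error at most $n^{-2}$ at every data point under the noise level \eqref{eq:tau}.

Suppose that $\log N\le D$. Fix a pair of classes with its noise level $\sigma$ and base classifier. Since $\tau\le\sigma$, we have $m=\lfloor\sigma^2/\tau^2\rfloor\ge\sigma^2/(2\tau^2)$. Split the observation into $m$ samples by (F6) and take the majority vote of the base classifier. For $u=r/\sigma$ and independent standard normals $Z_1,Z_2$,
\[
4\Phi(u)\Phi(-u)=\Pb(\max\{|Z_1|,|Z_2|\}>u)\le\Pb(Z_1^2+Z_2^2>u^2)=e^{-u^2/2}.
\]
By Chernoff's bound, at a point of either class the vote errs with probability at most
\[
\big(4\Phi(u)\Phi(-u)\big)^{m/2}\le e^{-r^2/(8\tau^2)}=(nN)^{-2}.
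\]
Run this vote for all pairs. Output the class that wins all its votes, or an arbitrary class if there is none. A union bound over the $N-1$ votes of the true class, followed by (F5), gives $\kappa$.

Suppose instead that $D<\log N$. By (F7), points of different classes are at distance at least $2r$. The nearest class is therefore correct unless the noise has norm at least $r$. Since $r/\tau\ge\sqrt D+2\sqrt{\log n}$, Gaussian concentration bounds this probability by $n^{-2}$.

\emph{Accuracy.} Put $f(y)=u_{\kappa(y)}$, and redefine $f$ to equal $u_i$ on the finite set $X_i$. This changes no probability under noise, and it makes the one-shot prototype of class $i$ equal to $u_i$. At a point of $X_i$, all $n$ answers equal $u_i$ with probability at least $1-1/n$.

\emph{Soundness.} Keep these prototypes, and let $f$ be any unit-norm encoder and $x$ any input. Put $q=n^{-1/2}$ and $p_i=\Pb(f(x+\varepsilon)=u_i)$. The labels with $p_i\le1-q$ are output with total probability at most
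\[
\sum_{i:\,p_i\le1-q}p_i^n\le(1-q)^{n-1},
\]
which is at most $\alpha$ for large $n$. If $p_i>1-q$ and $\|\delta\|<\tau(\Phi^{-1}(1-q)-\Phi^{-1}(3/4))$, then (F7) gives $\Pb(f(x+\delta+\varepsilon)=u_i)>3/4$. Thus $\|g(x+\delta)-u_i\|<1/2$, and $u_i$ is the nearest prototype. Since $\Phi^{-1}(1-n^{-1/2})\sim\sqrt{\log n}$, this radius is at least $\tau\sqrt{\log n}/2$ for large $n$, as claimed. \qed

\subsection{Proof of Theorem~\ref{th:explicit}}

\emph{Part (a).} Suppose that the code corrects a fraction $\beta>0$ of errors. Decoding the support images gives the classes of the episode. Decode $s=(s_1,s_2)$ from the signs of the last two blocks of the noisy query, and return the nearest of the $K$ points of the episode with this value of $s$. By Markov's inequality, decoding fails with probability at most $2\Phi(-1/\sigma)/\beta$. Points with the same $s$ are at distance at least $2\sqrt\beta$. The total error is therefore at most $2\Phi(-1/\sigma)/\beta+K\Phi(-\sqrt\beta/\sigma)$, which is below $0.1$ for some $\sigma$ depending only on $K$.

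\emph{Part (b).} Put $\zeta=1/(5n)$. Fix classes $i\ne j$ and an episode containing both. Write the bisector of their prototypes as $\langle w,\cdot\rangle=h$, where $\|w\|=1$ and the prototype of $i$ lies on the side $\langle w,\cdot\rangle>h$. Exchanging $i$ and $j$ if necessary, assume that $h\ge0$.

Let $x\in X_i$, and let $S$ have probability $\zeta$ under $\Nor(x,\sigma^2I)$. Change $f$ to $-w$ on $S$, and call the new smoothed embedding $\tilde g$. The head still outputs $i$ at $x$ with probability at least $1/2-n\zeta>\alpha$. By soundness,
\begin{equation}\label{eq:tamper}
\langle w,\tilde g(x+\delta)\rangle\ge h\qquad\text{whenever }\|\delta\|<r.
\end{equation}
We use two choices of $S$.

First, let $S$ be a half-space. Its distance from $x$ is $\sigma\Phi^{-1}(1-\zeta)$. At any interior point of $S$, more than half of the Gaussian mass lies in $S$, so $\langle w,\tilde g\rangle<0\le h$ there. By \eqref{eq:tamper},
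\begin{equation}\label{eq:cap}
r\le\sigma\Phi^{-1}(1-\zeta)\le\sigma\sqrt{2\log(5n)}.
\end{equation}

Second, let $S$ be a set of probability $\zeta$ on which $\langle w,f\rangle$ takes its largest values. Then \eqref{eq:tamper} with $\delta=0$ gives $h\le(1-\zeta)\langle w,g(x)\rangle-\zeta$. This step did not use the sign of $h$, so by symmetry $h\ge(1-\zeta)\langle w,g(x')\rangle+\zeta$ for every $x'\in X_j$. Writing $\bar g_i$ for the average of $g$ over $X_i$, we conclude that
\begin{equation}\label{eq:sep}
\|\bar g_i-\bar g_j\|\ge2\zeta\qquad\text{for all }i\ne j.
\end{equation}

It remains to bound $\sigma$. Draw $s$ uniformly and $\varepsilon\sim\Nor(0,\sigma^2I)$, and put
\[
y=(0,E(s_1),E(s_2))+\varepsilon,\qquad
v_i=\Big(\frac{E(s_1i+s_2)}{\sqrt k},0,0\Big),\qquad
\Lambda_i=\exp\Big(\frac{\langle v_i,\varepsilon\rangle}{\sigma^2}-\frac1{2\sigma^2}\Big).
\]
Since $\|v_i\|=1$, a change of measure gives $\bar g_i=\E f(y)\Lambda_i$ and $\E\Lambda_i\Lambda_j=\E_s\exp(\langle v_i,v_j\rangle/\sigma^2)$. For $i=j$ the latter equals $e^{1/\sigma^2}$. For $i\ne j$ it is a positive number independent of $i$ and $j$, because $(s_1i+s_2,\,s_1j+s_2)$ is a uniform pair of distinct field elements.

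Split the classes into $N/2$ disjoint pairs. The corresponding differences $\Lambda_i-\Lambda_j$ are then orthogonal in $L^2$, with squared norms at most $2e^{1/\sigma^2}$. Applying Bessel's inequality to each coordinate of $f$ and using \eqref{eq:sep}, we get
\[
\frac N2(2\zeta)^2\le\sum_{\text{pairs }\{i,j\}}\|\bar g_i-\bar g_j\|^2\le2e^{1/\sigma^2}\,\E\|f(y)\|^2=2e^{1/\sigma^2}.
\]
Hence $1/\sigma^2\ge\log(N/(25n^2))$. Together with \eqref{eq:cap}, this proves the theorem. \qed

\end{document}
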